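# Optimal Long-Term Cooperation in Cross-Silo Federated Learning: Beyond Nash Reversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cross-silo federated learning (FL), a fixed group of organizations retrains a shared model many times, and each would like the others to bear the cost. Zhang, Ma and Chen modeled this as a repeated game and found the best subgame perfect Nash equilibrium (SPNE) within a one-parameter family. We optimize over all pure-strategy equilibria of the same game. Suppose that the discount factor is at least 3/4 and that two explicit conditions on client heterogeneity hold. We construct an SPNE without free riders and prove that no Nash equilibrium, stationary or not, supplies more training data in the long run. On some instances it has all $N$ clients contributing fully, whereas the earlier construction has about $N^{2/3}$ contributors. For every instance and discount factor, we prove that either all free riders can be converted or no SPNE departs from the one-shot equilibrium. We also determine, up to a constant factor, the patience that full participation requires. On the instance where the earlier work reports an 82.3% increase in training data, the optimal increase is 196.7%.

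## 1 Introduction

### 1.1 Background and Motivations

Cross-silo FL lets organizations such as banks or hospitals train one model without pooling their raw data. Every client receives the model, but only those who train pay for computation. Clients who value accuracy little therefore become *free riders*.

Because the model is retrained as data change, future behavior can discipline present behavior. Zhang, Ma and Chen [1] developed this idea. Their main result [1, Theorems 3–5] converts some free riders into contributors, and their Algorithm 2 selects the best resulting SPNE. That optimization has three restrictions:

- The participation profile is constant over time.
- All converted clients supply the same amount, and the others keep their one-shot amounts.
- A deviation triggers *Nash reversion* [2], that is, permanent play of the one-shot equilibrium.

These restrictions leave two questions open.

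**Key Question 1:** *How much training data can any equilibrium sustain?*

**Key Question 2:** *How many free riders are unavoidable?*

Two difficulties arise. The harshest threat is that all other clients stop training, but clients who value accuracy highly are reluctant to carry it out. Also, the incentive constraints are not convex, and taking turns can outperform every constant profile.

### 1.2 Contributions

We keep the model of [1] and add no transfers, exclusion or commitment.

- *Credible Minmax Punishments:* Under conditions (C1)–(C3) below, we construct an SPNE without free riders. Each client either uses all its data or supplies the most that a minmax threat can extract (Theorem 1).
- *Optimality among All Equilibria:* This SPNE maximizes long-run training data over all pure Nash equilibria, and the optimal profile is unique (Theorem 2). Its advantage over Nash reversion is unbounded (Corollary 1).
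- *Arbitrary Discount Factors:* Free riding can always be eliminated unless the one-shot outcome is the only SPNE outcome. In Case I of [1], it can be eliminated at every positive discount factor (Theorem 3). Theorem 4 gives the order of the critical discount factor for full participation.
- *Numerical Results:* With the default parameters of [1], the optimum is full participation.

### 1.3 Related Work

**Incentives in FL:** Many mechanisms change the clients' payoffs, through payments [3], contribution-dependent model quality [4] or exclusion [5]. Recent work also treats competing organizations [6]. Repeated participation has been studied through contractual mechanisms in an iterated prisoner's dilemma [7] and through zero-determinant strategies [8]. These papers do not optimize over the equilibria of the game in [1].

**Optimal Punishments:** Stick-and-carrot punishments and simple strategy profiles are due to Abreu [9], [10], and we use both. Lambson [11] obtained minmax-level punishments in price competition. The folk theorem [12] concerns discount factors close to one, while we need an exact answer at a fixed discount factor.

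**Repeated Public Goods Games:** Pecorino [13] studies group size, and Haag and Lagunoff [14] maximize cooperation over stationary paths. Wolitzky [15] characterizes maximal cooperation when contributing nothing is a one-shot equilibrium, so that grim trigger is the harshest punishment. Here, contributing nothing is never an equilibrium. The supremum argument in Appendix E is in the spirit of [15].

To our knowledge, the unrestricted optimum of the game in [1] has not been determined before. Section 2 gives the model. Sections 3 and 4 treat the stage game and the repeated game. Section 5 gives examples, and Section 6 concludes. Proofs are in the appendices.

## 2 System Model

### 2.1 Cost of Clients

There are $N\ge2$ clients. In each time slot, client $n$ trains on an amount $x_n\in[0,D]$ of data. Write $X=\sum_n x_n$ and $X_{-n}=X-x_n$. The cost in [1] is

$$\rho_n\Big(\frac1{\sqrt{GX}}+\frac1G\Big)+E_nx_n+C_n+p.$$

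Here $\rho_n>0$ is the valuation of accuracy, $G$ is the number of iterations, and $E_n>0$ is the unit computation cost. The communication cost $C_n$ and server fee $p$ are constants. Dropping constants and dividing by $E_n$ gives the equivalent cost

$$f_n(\boldsymbol x)=a_n\phi(X)+x_n,\qquad \phi(X)=X^{-1/2},\qquad a_n=\frac{\rho_n}{E_n\sqrt G},\tag{1}$$

with $\phi(0)=\infty$. As in [1], let $h_n=(a_n/2)^{2/3}$ and order the clients so that $h_1\le\dots\le h_N$. We also write $c_n=1/a_n=|\phi'(h_n)|$.

Scaling $D$, all $h_n$ and all $x_n$ by one factor scales the costs by that factor. We may therefore choose the unit of data freely.

### 2.2 Interactions among Clients

Clients interact in slots $t=0,1,\dots$ and observe all past choices. They share a discount factor $\delta\in(0,1)$, and we put $\epsilon=1-\delta$. As in [1], all strategies are pure.

## 3 Stage Game Analysis

**Game 1 (Stage Game).** The clients simultaneously choose $x_n\in[0,D]$, and client $n$ minimizes $f_n$.

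If the others supply $Y$ in total, client $n$'s best response [1, Lemma 1] and resulting cost are

$$b_n(Y)=\min\{D,(h_n-Y)^+\},\qquad g_n(Y)=a_n\phi(Y+b_n(Y))+b_n(Y).$$

Its *stand-alone amount* and *minmax cost* are

$$d_n=b_n(0)=\min\{D,h_n\},\qquad P_n=g_n(0)=a_n\phi(d_n)+d_n.$$

Thus $P_n=3h_n$ when $h_n\le D$. Since $d_n\le h_n$,

$$c_n\le|\phi'(d_n)|=\frac{\phi(d_n)}{2d_n}.\tag{2}$$

Let $\Delta_n(\boldsymbol x)=f_n(\boldsymbol x)-g_n(X_{-n})$ be the gain from a best deviation.

**Lemma 1.**

*(a) The function $g_n$ is convex, strictly decreasing and continuously differentiable, with $g_n'(Y)=a_n\phi'(Y+b_n(Y))$.*

*(b) The difference $a_n\phi(Y)-g_n(Y)$ is nonincreasing.*

*(c) If the best response is at most $x_n$, then $\Delta_n\le x_n$. Otherwise $c_n\Delta_n\le\phi(X)-\phi(X+d_n)$.*

*Proof.* See Appendix A.

Game 1 has a Nash equilibrium (NE) [1, Theorem 1]. We fix one, $\boldsymbol x^*$, with total $X^*>0$. The best responses show that $x_n^*=0$ if $h_n<X^*$ and $x_n^*=D$ if $h_n>X^*$. In Case I of [1], a *critical client* $k$ has $h_k=X^*$.

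## 4 Repeated Game Analysis

### 4.1 Repeated Game Modeling

For a path $(\boldsymbol x^t)_{t\ge0}$, define the discounted averages

$$\bar x_n^t=\epsilon\sum_{s\ge t}\delta^{s-t}x_n^s,\qquad \bar\phi^t=\epsilon\sum_{s\ge t}\delta^{s-t}\phi(X^s),\qquad V_n^t=a_n\bar\phi^t+\bar x_n^t.$$

**Game 2 (Repeated Game).** In each slot, the clients choose their amounts as functions of the history. Client $n$ minimizes $V_n^0$.

The *long-run data* of a path is $\limsup_{T\to\infty}\frac1T\sum_{t<T}X^t$. On constant paths this is the objective of [1]. We call an SPNE *inclusive* if its path is constant and every client supplies a positive amount.

Suppose that a deviation by client $n$ leads to continuation cost $\Pi_n$. The incentive constraint in slot $t$ is

$$V_n^t\le\epsilon g_n(X_{-n}^t)+\delta\Pi_n,\tag{3}$$

or equivalently

$$\epsilon\Delta_n(\boldsymbol x^t)\le\delta(\Pi_n-V_n^{t+1}).\tag{4}$$

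Nash reversion corresponds to $\Pi_n=f_n(\boldsymbol x^*)$.

A *simple strategy profile* [10] consists of paths $\pi^0,\dots,\pi^N$. Play starts on $\pi^0$. Whenever client $n$ alone deviates, play moves to the start of $\pi^n$. Simultaneous deviations are ignored. The next lemma is standard, but we prove it because the costs are unbounded.

**Lemma 2.**

*(a) Suppose that each $\pi^n$ uses finitely many profiles, all with positive totals. Let $\Pi_n$ be client $n$'s cost on $\pi^n$. If (3) holds for every client in every slot of every path, the simple strategy profile is an SPNE.*

*(b) Every NE path satisfies (3) with $\Pi_n=P_n$, and hence has $V_n^t\le P_n$. Every SPNE path satisfies (3) whenever $\Pi_n$ bounds client $n$'s cost over all SPNEs.*

*Proof.* See Appendix A.

### 4.2 Cooperative Participation Strategy

Let $\boldsymbol d=(d_1,\dots,d_N)$ and $Z=\sum_n d_n$. We use three conditions:

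$$\text{(C1)}\ \ \delta\ge\tfrac34,\qquad\text{(C2)}\ \ Z\ge16\,d_N,\qquad\text{(C3)}\ \ d_1\ge(1-\delta)^3d_N.$$

Condition (C2) says that no stand-alone amount dominates the total. At $\delta=0.8$, (C3) lets these amounts differ by a factor of 125. Both hold whenever $N\ge16$ and $h_1\ge D$.

For $X\ge Z$ and a client with $h_n<D$, let $r_n(X)$ be the root in $[h_n,3h_n]$ of

$$r+a_n\phi(X)=\epsilon a_n\phi(X-r)+3\delta h_n.\tag{5}$$

This is (3) with equality, for a constant path and a minmax punishment. Put

$$q_n(X)=\begin{cases}\min\{D,r_n(X)\},&h_n<D,\\ D,&h_n\ge D.\end{cases}$$

**Lemma 3.** *Under (C1) and (C2), the root $r_n(X)$ exists and is unique. The equation*

$$\hat X=\sum_n q_n(\hat X)\tag{6}$$

*has a unique solution in $[Z,3Z]$.*

*Proof.* See Appendix A.

Our cooperative profile is $\hat x_n=q_n(\hat X)$. It satisfies $d_n\le\hat x_n\le3d_n$, so every client supplies at least what it would use when training alone.

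### 4.3 Subgame Perfect Nash Equilibrium

A deviator is made to train alone for a while. Afterwards all clients play $\boldsymbol d$, which rewards them for having carried out the punishment.

Put $\bar D=\min\{D,3d_N\}$, $\zeta=\phi(Z)$ and $\beta=(1-\epsilon/4)\phi(d_N)$. Define $\xi$ and the *target cost* $\Theta_n$ by

$$\epsilon\phi(\xi)+\delta\zeta=\beta,\qquad \Theta_n=\min\{P_n,\ \bar D/\delta+a_n\zeta\}.\tag{7}$$

Let $\boldsymbol e_n$ be the $n$th unit vector. We consider two kinds of paths.

- A *short punishment* with level $y\in[\xi,\bar D]$ has one *solo slot* $y\boldsymbol e_n$, followed by $\boldsymbol d$ forever.
- A *long punishment* has length $\tau=T+s$, with integer $T\ge1$ and $s\in[0,1)$. It has $T$ solo slots $\bar D\boldsymbol e_n$, then one *transition slot* $s\bar D\boldsymbol e_n+(1-s)\boldsymbol d$, and then $\boldsymbol d$ forever.

Raising $y$ from $\xi$ to $\bar D$, and then raising $\tau$ from 1, traces a continuous family. Let $\pi^n$ be its first member that costs client $n$ at least $\Theta_n$. Let $\pi^0$ repeat $\hat{\boldsymbol x}$.

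**Theorem 1.** *Under (C1)–(C3), these paths exist and form an inclusive SPNE of Game 2.*

*Proof.* See Appendix B.

The two terms in $\Theta_n$ serve different clients. Those with small valuations receive exactly their minmax cost. Those with large valuations need only a punishment that secures all their data, which keeps the solo phase tolerable for the others.

### 4.4 Optimal SPNE

We now compare $\hat{\boldsymbol x}$ with every equilibrium path.

**Theorem 2.** *Assume (C1) and (C2). There is a constant $K$, depending only on the game, such that every NE path of Game 2 satisfies*

$$\sum_{t<T}X^t\le T\hat X-\frac{1-\delta}{36}\sum_{t<T}\|\boldsymbol x^t-\hat{\boldsymbol x}\|_1+K\qquad\text{for all }T.\tag{8}$$

*Hence, under (C1)–(C3), the minimum number of free riders over all NEs is zero and the maximum long-run data is exactly $\hat X$. The SPNE of Theorem 1 attains both.*

*Proof.* See Appendix C.

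Inequality (8) also gives uniqueness. If the average total of an equilibrium tends to $\hat X$, its average distance from $\hat{\boldsymbol x}$ tends to zero. Computing the optimum requires only scalar searches.

**Algorithm 1 (Optimal SPNE).**

1. Solve (6) by bisection on $[Z,3Z]$, evaluating each $q_n$ from (5).
2. For each client, find the first punishment that reaches the target in (7).
3. Announce $\hat{\boldsymbol x}$ and $\pi^1,\dots,\pi^N$.

The gain over [1] can be arbitrarily large, even if Nash reversion is allowed unequal and time-varying amounts.

**Corollary 1.** *For $N\ge16$ and $\delta\ge3/4$, let $M=\lceil N^{2/3}\rceil$. There is an instance in which full participation is an SPNE outcome, but every equilibrium enforced by Nash reversion has $N-M$ clients who supply nothing from slot 1 onward.*

*Proof.* See Appendix D.

Some form of (C2) is needed for a constant path to be optimal, and (C3) is sharp up to a constant.

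**Proposition 1.**

*(a) There is a two-client instance satisfying (C1) and (C3) in which an SPNE has more long-run data than every constant NE path.*

*(b) If (C1) and (C2) hold and $d_1<\frac4{27}(1-\delta)^3d_N$, then no SPNE has the constant path $\hat{\boldsymbol x}$.*

*Proof.* See Appendix D.

### 4.5 Cooperation under Arbitrary Discount Factors

We now drop (C1)–(C3). Let $\mathcal L=\{n:x_n^*<D\}$ and $\mathcal H=\{n:x_n^*=D\}$, and define

$$\kappa_n=\big|(X^*/h_n)^{3/2}-1\big|,\qquad \Psi=\sum_{n\in\mathcal L}\frac{\delta}{\kappa_n+\delta}+\sum_{n\in\mathcal H}\frac{\delta}{\epsilon\kappa_n+\delta}.$$

**Theorem 3.** *The following hold for every instance and every $\delta\in(0,1)$.*

*(a) If $\Psi>1$, an inclusive SPNE exists. This is always the case when there is a critical client.*

*(b) Either an inclusive SPNE exists, or every SPNE plays $\boldsymbol x^*$ in every slot.*

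*(c) If Nash reversion enforces a constant profile $\boldsymbol x\ge\boldsymbol x^*$ with $\boldsymbol x\ne\boldsymbol x^*$, it also enforces an inclusive SPNE with the same total.*

*Proof.* See Appendix E.

Part (c) applies to every equilibrium of [1] that converts a client. The free riders remaining there are thus a consequence of the equal-amount rule. They can all be converted while keeping every client at least as well off as at $\boldsymbol x^*$.

Impatient clients can also reach full participation, which is plainly optimal, if they value accuracy enough.

**Theorem 4.**

*(a) If $\delta\ge2D/h_1$, then full participation in every slot is an SPNE outcome.*

*(b) If $D\le h_1\le(N-1)D/2$, then this outcome requires $\delta\ge D/(8h_1)$.*

*Proof.* See Appendix F.

If minmax threats were always credible, (4) would permit full participation at $\delta$ of order $(D/h_1)^{3/2}$. Part (b) therefore explains why Theorem 1 needs a lower bound on $\delta$.

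## 5 Numerical Results

The values below come from our formulas and from the numbers reported in [1]. We ran no training experiments.

**The setting of [1].** Take $D=10^4$, $G=50$, $E_n=0.985\times10^{-8}$, $\rho_n=100n/N$ and $\delta=0.8$. Then $h_1\approx3.72\,(100/N)^{2/3}D$. For $16\le N\le700$ we have $h_1\ge D$, so Theorem 1 gives full participation.

| Quantity | Stage NE | SPNE of [1] | Optimal SPNE |
|---|---|---|---|
| Training data, $N=181$ | 610,000 | 1,112,299 | 1,810,000 |
| Increase over the stage NE | – | 82.3% | 196.7% |
| Free riders, $N=200$ | 137 | 1 | 0 |

At $N=100$, Theorem 4 extends full participation to every $\delta\ge0.54$.

**An optimum below full participation.** Take $\delta=0.8$, 30 clients with $h_n=100D$, and 70 clients with $h_n=D/4$. Then $X^*=30D$, and the construction of [1] converts nobody. Equations (5) and (6) assign about $0.576D$ to each of the 70 clients. The maximum long-run data is $\hat X\approx70.3D$.

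## 6 Conclusion

We determined the optimal equilibrium of the repeated cross-silo FL game over all pure strategies, under (C1)–(C3) and also when $\delta\ge2D/h_1$. For all parameters, we showed that free riding can be eliminated whenever any SPNE departs from the one-shot outcome.

Outside those two regimes, we do not determine the maximum amount of data. When $\Psi\le1$, Theorem 3 does not decide which of its alternatives holds. Finally, the data-maximizing equilibrium may leave a former free rider worse off than at the stage NE. Finding the optimum when this is forbidden is a natural next problem.

## Appendix A: Proofs of Lemmas 1–3

**Lemma 1.** On the ranges $Y\le h_n-D$, $h_n-D\le Y\le h_n$ and $Y\ge h_n$, the function $g_n$ equals $a_n\phi(Y+D)+D$, $3h_n-Y$ and $a_n\phi(Y)$, respectively. This gives the derivative. Convexity follows because $Y+b_n(Y)$ is nondecreasing.

Part (b) follows from $\phi'(Y)\le\phi'(Y+b_n(Y))$. For (c), a downward move saves at most $x_n$ and does not improve accuracy. An upward move saves no computation and adds at most $d_n$ to the total. ∎

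**Lemma 2.** (a) All prescribed continuation costs are at most some $M<\infty$. Fix a history and any strategy for client $n$. Iterating (3) shows that its discounted cost over the next $T$ slots is at least its prescribed cost minus $\delta^TM$. Costs are nonnegative, so letting $T\to\infty$ shows that the strategy is not profitable.

(b) Playing $d_n$ costs at most $P_n$ in any slot, so equilibrium costs are finite. A client can conform before slot $t$, best respond in slot $t$, and play $d_n$ afterwards. This gives (3) with $P_n$, and $g_n\le P_n$ gives $V_n^t\le P_n$. In an SPNE, the continuation after a one-slot deviation is itself an SPNE, which gives the last claim. ∎

**Lemma 3.** Normalize $d_N=1$, so $X\ge16$. If $h_n<D$, then $h_n\le1$ and $X-r\ge13$. Put $\sigma=(h_n/X)^{3/2}$ and $s=(h_n/(X-r))^{3/2}<1$.

The left side of (5) minus the right side has derivative $1-\epsilon s>0$ in $r$. It is negative at $r=h_n$, since $a_n\phi(X)\le h_n/2$ and $3\delta\ge9/4$. It is positive at $r=3h_n$, since $a_n\phi(X-r)<3h_n$. So the root exists and is unique. Implicit differentiation gives

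$$r_n'(X)=\frac{\sigma-\epsilon s}{1-\epsilon s}\le\sigma\le\frac{h_n}{4X}.$$

These bounds sum to at most $1/4$, so $\sum_nq_n(X)-X$ is continuous and strictly decreasing. Since $d_n\le q_n\le3d_n$, it is nonnegative at $Z$ and nonpositive at $3Z$. ∎

## Appendix B: Proof of Theorem 1

Normalize $d_N=1$. Then $1\le\bar D\le3$, $\zeta\le1/4$ and $\epsilon\le1/4$. Since $\beta-\delta\zeta\ge3/4$,

$$\xi\le\tfrac{16}9\epsilon^2\le\tfrac19,\qquad \tfrac{15}{16}\le\beta\le1-\tfrac\xi2.\tag{9}$$

**Step 1: The first member of the family costs at most $P_n$.** Its cost is

$$S_n=a_n\beta+\epsilon\xi+\delta d_n.$$

If $d_n\ge\xi$, then $S_n\le P_n$ because $\beta\le1\le\phi(d_n)$.

Otherwise $d_n=h_n\in[\epsilon^3,\xi]$ by (C3). It then suffices to show that $2\sqrt{h_n}+\epsilon\xi/h_n\le2+\epsilon$. The left side is convex in $\sqrt{h_n}$. By (9), it is at most $\epsilon+16/9$ at $h_n=\epsilon^3$ and at most $2/3+\epsilon$ at $h_n=\xi$. This proves the claim.

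**Step 2: The family reaches the target soon enough.** Let $A=a_n\phi(\bar D)+\bar D$ and $B=a_n\zeta+d_n$ be client $n$'s costs at $\bar D\boldsymbol e_n$ and $\boldsymbol d$. We claim that

$$6\Theta_n\le5A+B.\tag{10}$$

Put $u=h_n/\bar D$, so that $a_n\phi(\bar D)=2u^{3/2}\bar D$.

If $u\le9/16$, then $d_n=u\bar D$ and $P_n=3u\bar D$. Since $6\Theta_n\le5P_n+\frac43\bar D+a_n\zeta$, it suffices that $14u-10u^{3/2}\le11/3$. The left side increases on $[0,9/16]$ and ends at $117/32<11/3$.

If $u>9/16$, then $1\ge d_n>\frac9{16}\bar D$, so $\zeta\le\phi(\bar D)/3$. Hence

$$5a_n(\phi(\bar D)-\zeta)+d_n\ge\Big(\frac{20}3\cdot\frac{27}{64}+\frac9{16}\Big)\bar D>3\bar D.$$

Together with $6\Theta_n\le8\bar D+6a_n\zeta$, this gives (10).

For a long punishment, define $v$ by $\bar\phi^0=v\phi(\bar D)+(1-v)\zeta$. The discounted weight on the solo profile is $w=1-\delta^T+\epsilon\delta^Ts$. Convexity of $\phi$ gives $v\le w$. Since $\bar x_n^0=w\bar D+(1-w)d_n$, we obtain

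$$V_n^0\ge vA+(1-v)B.$$

As $\tau$ grows, $v$ increases continuously from $\epsilon$ toward 1. By (10), the target is reached no later than $v=5/6$. Thus $\pi^n$ exists, and continuity gives

$$\Pi_n=\max\{S_n,\Theta_n\}\le P_n.$$

Along a long punishment the total is nondecreasing and client $n$'s amount is nonincreasing. So if $\pi^n$ is long, then $V_n^t\le\Pi_n$ and $\bar\phi^t\le\frac56\phi(\bar D)+\frac1{24}$ for all $t$. Using $\phi(\bar D+1)\ge0.7\phi(\bar D)$ and $\phi(\bar D)\le1$, we get

$$\bar\phi^t-\epsilon\phi(\bar D+1)\le\tfrac78-0.7\epsilon\le\tfrac{15}{16}\delta\le\delta\beta.\tag{11}$$

**Step 3: Every client has enough to lose.** Put $m_j=c_j(\Pi_j-d_j)$. We claim that every client $j$ satisfies

$$c_j\Pi_j\ge\beta+\delta c_jd_j,\qquad m_j\ge\tfrac34,\qquad c_jd_j\le3(m_j-\zeta).\tag{12}$$

The first inequality follows from $\Pi_j\ge S_j$. If $\Pi_j=P_j$, then $m_j=\phi(d_j)\ge1$, and (2) gives the third.

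Suppose instead that $\Pi_j<P_j$. Then

$$\Pi_j\ge\bar D/\delta+a_j\zeta,\qquad d_j>\frac1{3\delta}.\tag{13}$$

The second inequality holds because either $d_j=D\ge1$ or $3d_j=P_j>1/\delta$. By (2), $c_jd_j\le\sqrt{3\delta}/2<1$. On $[3/4,1)$ we have $\epsilon\sqrt{3\delta}/2\le3/16$. Hence $m_j\ge\beta-\epsilon c_jd_j\ge3/4$, and (12) follows.

**Step 4: The incentive constraints.** By Lemma 1(c), when the total is at least 1, an upward best response has

$$c_j\Delta_j\le\phi(1)-\phi(2)<0.3.$$

We check all slots of $\pi^n$, and then $\pi^0$.

*(i) Any client $j$ at $\boldsymbol d$, or $j\ne n$ in the transition slot.* Here $x_j\le d_j$ and $c_j(\Pi_j-V_j^{t+1})=m_j-\zeta$. By (12),

$$c_j\Delta_j\le\max\{0.3,c_jd_j\}\le3(m_j-\zeta).$$

Since $\delta/\epsilon\ge3$, (4) holds.

*(ii) Client $n$ in the transition slot.* An upward move is handled as in (i). For a downward move it suffices that $\epsilon x_n\le\delta(\Pi_n-B)$.

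If $\Pi_n<P_n$, then (13) makes the right side at least $\bar D-\delta d_n\ge\epsilon\bar D$.

If $\Pi_n=P_n$, then (2) gives $\Pi_n-B\ge\frac34a_n\phi(d_n)\ge\frac32d_n$. Also, every slot costs client $n$ at least $B$, and the first two cost at least $B+x_n-d_n$. Hence $\Pi_n-B\ge(1-\delta^2)(x_n-d_n)$. Combining these bounds,

$$\epsilon x_n\le\Big(\frac1{1+\delta}+\frac{2\epsilon}3\Big)(\Pi_n-B)\le\frac{31}{42}(\Pi_n-B)\le\delta(\Pi_n-B).$$

*(iii) Client $n$ in a solo slot.* We have $V_n^t\le\Pi_n\le P_n=g_n(0)$, which gives (3).

*(iv) Client $j\ne n$ in a solo slot of a long punishment.* If the next slot is also solo, then (11) and (12) give

$$c_jV_j^t\le\bar\phi^t+\delta^2c_jd_j\le\epsilon\phi(\bar D+1)+\delta c_j\Pi_j.$$

This implies (3), because $c_jg_j(\bar D)\ge\phi(\bar D+1)$.

In the last solo slot, $\bar\phi^{t+1}\le\epsilon+\delta\zeta\le7/16$. Thus $c_j(\Pi_j-V_j^{t+1})\ge m_j-7/16>0.3\ge c_j\Delta_j$, and (4) holds.

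*(v) Client $j\ne n$ in the solo slot of a short punishment.* The continuation does not depend on $y$. By Lemma 1(b), it suffices to check $y=\xi$, where (3) reads

$$\beta+\delta c_jd_j\le\epsilon c_jg_j(\xi)+\delta c_j\Pi_j.\tag{14}$$

If $\Pi_j=P_j$, this follows from $c_j\Pi_j\ge\beta+c_jd_j$ and $c_jg_j(\xi)\ge\phi(1+\xi)\ge1-\xi/2\ge\beta$.

Otherwise $d_j>1/3$ by (13). Use the tangent to $\phi$ at $d_j$, together with $b_j(\xi)\le d_j$ and (2), to get

$$c_jg_j(\xi)-c_jd_j\ge d_j^{-1/2}-\tfrac\xi2d_j^{-3/2}\ge1-\tfrac\xi2\ge\beta.$$

The middle inequality holds because the expression decreases in $d_j$ on $[1/3,1]$. With (12), this proves (14).

*(vi) The cooperative path.* Suppose that $\Pi_j\ge\bar D/\delta+a_j\zeta$. Since $d_j\le\hat x_j\le\bar D$ and $\hat X\ge Z$,

$$\epsilon\Delta_j\le\epsilon\bar D\le\delta(\Pi_j-f_j(\hat{\boldsymbol x})).$$

This case includes every client with $h_j\ge D$. For such a client, $\bar D=1$ and $a_j\ge2$, so $P_j=1+a_j\ge1/\delta+a_j\zeta$.

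Every remaining client has $h_j<D$ and $\Pi_j=3h_j$. Also $g_j(\hat X_{-j})=a_j\phi(\hat X_{-j})$, because $\hat X_{-j}\ge13$. So (3) follows from $\hat x_j\le r_j(\hat X)$.

Lemma 2(a) completes the proof. ∎

## Appendix C: Proof of Theorem 2

Normalize $d_N=1$, so $\hat X\ge16$. Let $\mathcal C=\{n:\hat x_n<D\}$. Each $n\in\mathcal C$ has $h_n\le1$ and $\hat x_n\le P_n\le3$, and $\hat x_n$ solves (5). For these clients define

$$\Gamma_n(\boldsymbol x)=g_n(X_{-n})-g_n(X)\ge0.$$

**Step 1: A bound for a single slot.** Take any profile with $X>0$. Put $s^-=\sum_n(\hat x_n-x_n)^+$ and $s^+=\sum_n(x_n-\hat x_n)^+$. We claim that

$$\sum_{n\in\mathcal C}\big(\Gamma_n(\boldsymbol x)-\Gamma_n(\hat{\boldsymbol x})\big)^+\le\tfrac38s^-+\tfrac1{20}s^+.\tag{15}$$

Convexity gives $\Gamma_n(\boldsymbol x)\le(x_n/X)g_n(0)\le3x_n/X$. The left side of (15) is therefore at most 3, which settles the case $s^-\ge8$.

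Suppose that $s^-<8$. Move along the segment from $\hat{\boldsymbol x}$ to the coordinatewise minimum of $\boldsymbol x$ and $\hat{\boldsymbol x}$. Each profile $\boldsymbol u$ on it has total $U\ge8$, and $u_n\le3$ for $n\in\mathcal C$. Lowering $u_n$ lowers $\Gamma_n$. Lowering another coordinate raises $\Gamma_n$ at rate

$$h_n^{3/2}\big((U-u_n)^{-3/2}-U^{-3/2}\big)\le\tfrac32u_n(U-3)^{-5/2}.$$

These bounds sum over $\mathcal C$ to at most $\frac32U(U-3)^{-5/2}\le12\cdot5^{-5/2}<\frac38$. So this move contributes at most $\frac38s^-$.

Now raise the coordinates to reach $\boldsymbol x$. Raising $u_n$ raises $\Gamma_n$ at rate at most $8^{-3/2}<1/20$. By convexity, raising another coordinate does not raise $\Gamma_n$. This proves (15).

**Step 2: Excess contributions require larger shortfalls.** Fix an NE path. All its totals are positive by Lemma 2(b). Put

$$w_n^t=\bar x_n^t-\hat x_n,\qquad Q^t=\sum_n(w_n^t)^+,\qquad R^t=\sum_n(-w_n^t)^+.$$

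These quantities are bounded by $ND$, and

$$\epsilon(\boldsymbol x^t-\hat{\boldsymbol x})=\boldsymbol w^t-\delta\boldsymbol w^{t+1}.\tag{16}$$

For $n\notin\mathcal C$ we have $w_n^t\le0$. For $n\in\mathcal C$, Lemma 2(b) and $g_n\le a_n\phi$ give

$$\bar x_n^t\le\epsilon\Gamma_n(\boldsymbol x^t)+\delta(P_n-a_n\bar\phi^{t+1}).$$

By (5), the constant path $\hat{\boldsymbol x}$ satisfies this with equality. Subtract that equality and bound $\phi$ below by its tangent at $\hat X$. With $\sigma_n=(h_n/\hat X)^{3/2}$, we obtain

$$w_n^t\le\epsilon\big(\Gamma_n(\boldsymbol x^t)-\Gamma_n(\hat{\boldsymbol x})\big)+\delta\sigma_nQ^{t+1}.\tag{17}$$

The same equality gives $\hat x_n\ge\delta(3h_n-a_n\phi(\hat X))\ge\frac52\delta h_n$. Since $\sigma_n\le h_n/(4\hat X)$, it follows that $\delta\sum_{\mathcal C}\sigma_n\le1/10$.

By (16), slot $t$ has $\epsilon s^-\le R^t+Q^{t+1}$ and $\epsilon s^+\le Q^t+R^{t+1}$. Take positive parts in (17), sum over $\mathcal C$, and apply (15):

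$$Q^t\le\tfrac38(R^t+Q^{t+1})+\tfrac1{20}(Q^t+R^{t+1})+\tfrac1{10}Q^{t+1}.$$

**Step 3: Summation over time.** Below, sums run over $t<T$, and $O(1)$ is uniform in $T$ and in the path. The last inequality gives $19\sum Q^t\le17\sum R^t+O(1)$, that is,

$$18\sum(Q^t-R^t)\le-\sum(Q^t+R^t)+O(1).$$

From (16),

$$\sum(Q^t-R^t)=\sum(X^t-\hat X)+O(1),$$

$$\sum(Q^t+R^t)\ge\frac\epsilon2\sum\|\boldsymbol x^t-\hat{\boldsymbol x}\|_1-O(1).$$

Substitution proves (8). The remaining claims follow from Theorem 1. ∎

## Appendix D: Proofs of Corollary 1 and Proposition 1

**Corollary 1.** Take $D=1$. Let $h_n=1$ for $n\le N-M$ and $h_n=N$ otherwise. All $d_n$ equal 1, so Theorem 1 gives full participation. At the stage NE, exactly the top $M$ clients contribute, and $X^*=M$.

Under Nash reversion, (4) implies $V_i^1\le f_i(\boldsymbol x^*)$. For $i\le N-M$, the tangent to $\phi$ at $M$ then gives

$$\bar x_i^1\le2(\phi(M)-\bar\phi^1)\le M^{-3/2}\sum_{m\le N-M}\bar x_m^1.$$

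Sum over $i$. Since $(N-M)M^{-3/2}<1$, all these amounts vanish. ∎

**Proposition 1(a).** Take $h_1=h_2=1$, $D=4$ and $\delta=3/4$. Either client supplying 1 alone is a stage NE and gives that client its minmax cost 3. Use these profiles as permanent punishments.

Let the clients take turns supplying 3.3. The active client has continuation cost $2\phi(3.3)+3.3/(1+\delta)<3$, so (3) holds. The idle client is best responding and has continuation cost below 3, so (4) holds. This is an SPNE with long-run data 3.3.

Now consider a constant NE path with $X\ge3.2$. Apply Lemma 2(b) to a client supplying at least $X/2$. Since $g_n'\ge-1$, the constraint remains true with its amount lowered to $X/2$ and $X$ held fixed. Thus

$$X/2+(2-1/\sqrt2)\phi(X)\le9/4.$$

The left side exceeds 2.3 at $X=3.2$ and increases thereafter, a contradiction. ∎

**Proposition 1(b).** Normalize $d_N=1$. After every history of an SPNE, Lemma 2(b) shows that the prescribed profile satisfies

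$$\epsilon\phi(X)\le c_NP_N\le\tfrac32,\qquad \epsilon x_1\le P_1=3h_1.$$

Hence $X_{-1}\ge\eta:=4\epsilon^2/9-3h_1/\epsilon>0$. By always best responding, client 1 keeps its cost at most $g_1(\eta)<P_1$ in every SPNE. But $\hat x_1<D$, so the constant path $\hat{\boldsymbol x}$ satisfies (3) with equality at $\Pi_1=P_1$. It therefore violates (3) at $\Pi_1=g_1(\eta)$. ∎

## Appendix E: Proof of Theorem 3

Let $\lambda=|\phi'(X^*)|$. Then $c_n/\lambda=1+\kappa_n$ on $\mathcal L$ and $c_n/\lambda=1-\kappa_n$ on $\mathcal H$.

**(a)** Choose $\omega_n>0$ with $\sum_n\omega_n=1$, each strictly below client $n$'s term in $\Psi$. For a vector $\boldsymbol z$ that is nonnegative on $\mathcal L$ and nonpositive on $\mathcal H$, Lemma 1(a) gives, as $\eta\downarrow0$,

$$c_j\big(f_j(\boldsymbol x^*+\eta\boldsymbol z)-f_j(\boldsymbol x^*)\big)=\eta\lambda\Big(\kappa_j|z_j|-\sum_{m\ne j}z_m\Big)+o(\eta),$$

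$$c_j\Delta_j(\boldsymbol x^*+\eta\boldsymbol z)=\eta\lambda\kappa_j|z_j|+o(\eta).$$

Let $\boldsymbol z^0$ equal $\boldsymbol\omega$ on $\mathcal L$ and zero on $\mathcal H$. Let $\boldsymbol z^n$ equal $-\boldsymbol\omega$ on $\mathcal H$ and zero on $\mathcal L$, except that $z_n^n=\omega_n$ if $n\in\mathcal L$. The path $\pi^0$ repeats $\boldsymbol x^*+\eta\boldsymbol z^0$. The path $\pi^n$ plays $\boldsymbol x^*+\eta\boldsymbol z^n$ once and then follows $\pi^0$.

In every slot, (4) becomes

$$\Delta_j\le\delta\big(f_j(\boldsymbol x^*+\eta\boldsymbol z^j)-f_j(\boldsymbol x^*+\eta\boldsymbol z^0)\big).$$

This holds for small $\eta$ provided that

$$\kappa_j\omega_j<\delta(1-\omega_j)\ \text{ on }\mathcal L,\qquad \kappa_j\omega_j<\delta(1-\omega_j+\kappa_j\omega_j)\ \text{ on }\mathcal H.$$

These are exactly the bounds imposed on $\omega_j$. Lemma 2(a) gives an inclusive SPNE.

A critical client has $\kappa_k=0$, so its term in $\Psi$ equals 1. Since $N\ge2$, this forces $\Psi>1$.

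**(b)** By (a), we may assume $\Psi\le1$. Then every $\kappa_n$ is positive. So $x_n^*=0$ on $\mathcal L$, $h_n>X^*$ on $\mathcal H$, and $\mathcal H\ne\emptyset$. If $\mathcal L$ is empty, repeating $\boldsymbol x^*$ is inclusive. Otherwise there are two cases.

*Case 1: Some SPNE costs some $i\in\mathcal L$ more than $f_i(\boldsymbol x^*)$.* Let $i$ supply $\eta$, the rest of $\mathcal L$ supply $\eta^2$ each, and $\mathcal H$ supply $D$ each. Punish $i$ with that SPNE, and punish every other client by Nash reversion. For small $\eta$, (4) holds for all clients:

- Client $i$ gains $O(\eta)$ by deviating and loses an amount bounded away from zero.
- The rest of $\mathcal L$ gain $O(\eta^2)$ and lose an amount of order $\eta$.
- Clients in $\mathcal H$ are best responding and prefer this profile to $\boldsymbol x^*$.

All punishments are SPNEs, so we obtain an inclusive SPNE.

*Case 2: There is no such SPNE.* Fix an SPNE path and $i\in\mathcal L$. Then $V_i^t\le a_i\phi(X^*)$. Deviating to zero also shows that $V_i^t\le\epsilon a_i\phi(X_{-i}^t)+\delta a_i\phi(X^*)$. Together these give

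$$c_i\bar x_i^t\le\epsilon\big[\phi(\max\{X_{-i}^t,X^*\})-\phi(X^t)\big]+\delta\big[\phi(X^*)-\bar\phi^{t+1}\big].$$

By convexity, the brackets are at most $\lambda x_i^t$ and $\lambda\sum_{m\in\mathcal L}\bar x_m^{t+1}$, respectively. Using $\bar x_i^t=\epsilon x_i^t+\delta\bar x_i^{t+1}$, we get

$$\kappa_i\bar x_i^t\le\delta\sum_{m\in\mathcal L\setminus\{i\}}\bar x_m^{t+1}.$$

Put $u_i=\sup_t\bar x_i^t$ and $U=\sum_{\mathcal L}u_i$. Then $u_i\le\delta U/(\kappa_i+\delta)$. These coefficients sum to less than $\Psi\le1$, because $\mathcal H$ is nonempty. Hence $U=0$, and $X^t\le X^*$ for all $t$. Now $V_i^0\le a_i\phi(X^*)$ forces $X^t=X^*$, and so $\boldsymbol x^t=\boldsymbol x^*$ for all $t$.

**(c)** Nash reversion enforces a constant profile exactly when

$$x_n+a_n\phi(X)-\epsilon g_n(X-x_n)\le\delta f_n(\boldsymbol x^*)\quad\text{for all }n.$$

Choose $m$ with $x_m>x_m^*$. Then $h_m\le X^*<X$, so Lemma 1(a) gives $g_m'\ge-1$ on $[X-x_m,X]$. Lowering $x_m$ with $X$ fixed therefore preserves client $m$'s constraint.

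For a client with $x_i=0$, the left side equals $\delta a_i\phi(X)<\delta a_i\phi(X^*)$, so its constraint is strict. Move a sufficiently small amount from $m$ to each such client. The total and all constraints are preserved, and every amount is positive. ∎

## Appendix F: Proof of Theorem 4

Normalize $D=1$.

**(a)** If $N\le h_1$, full participation is a stage NE. Suppose that $N>h_1\ge2/\delta$. After any deviation, let every client supply $1/(\delta N)$ for one slot and then return to full participation. Put $\theta=1-1/(\delta N)$ and $\mu=|\phi'(1/\delta)|=\delta^{3/2}/2$.

In every slot, (4) reads

$$c_j\Delta_j\le\delta\big(\phi(1/\delta)-\phi(N)-c_j\theta\big).$$

Since $1-\sqrt{1-\theta}\ge\theta/2$, the right side is at least $\theta(\mu-c_j)$.

In the punishment slot, the best response is 1 because $1/\delta+\theta\le h_j$. Convexity then gives $c_j\Delta_j\le\theta(\mu-c_j)$.

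At full participation, the inequalities $1-s^{3/2}\le\frac32(1-s)$ and $h_j\ge1/\delta$ give

$$c_j\Delta_j\le(c_j-|\phi'(N)|)^+=c_j\big(1-(h_j/N)^{3/2}\big)^+\le\tfrac32c_j\theta.$$

This is at most $\theta(\mu-c_j)$, because $c_j\le2^{-3/2}\mu\le\frac25\mu$. Lemma 2(a) applies.

**(b)** Let $\underline X$ be the infimum of the totals over all slots of all SPNE paths. It is positive by Lemma 2(b). A client who always supplies 1 against SPNE strategies keeps every total at least $\underline X$. Hence every SPNE path satisfies

$$\epsilon c_j\Delta_j\le\delta\big(\phi(\underline X)+c_j-c_jV_j^{t+1}\big).\tag{18}$$

Suppose first that $\underline X\ge h_1/4$. At full participation, $V_1^{t+1}\ge1$ and $c_1\Delta_1\ge c_1-|\phi'(N-1)|\ge0.6c_1$. So (18) gives $\delta/\epsilon\ge0.15/h_1$.

Suppose next that $\underline X<h_1/4$, and take an SPNE slot with total $X<h_1/4$. Some client $j$ supplies less than $1/8$ and can add $3/4$. We have $c_j\le c_1\le\phi(X)/(4h_1)$. Also,

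$$\phi(X)-\phi(X+\tfrac34)\ge\phi(X)\big(1-(1+3/h_1)^{-1/2}\big)\ge\frac{\phi(X)}{2h_1},$$

where the last step uses concavity of $s\mapsto1-(1+3s)^{-1/2}$ on $[0,1]$. Thus $c_j\Delta_j\ge5\phi(X)/(16h_1)$. The right side of (18) is at most $\frac54\delta\phi(\underline X)$. Letting $X$ approach $\underline X$ gives $\delta/\epsilon\ge1/(4h_1)$.

In both cases $\delta/\epsilon\ge1/(7h_1)$, so $\delta\ge1/(7h_1+1)\ge1/(8h_1)$. ∎
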